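# Rounding relaxations of association schemes with a spectral guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to round the semidefinite programming relaxation of the convex hull of an association scheme or, more generally, of a homogeneous coherent configuration. Let a class of the configuration, taken together with its transpose, define a graph of degree $k$ on $n$ vertices whose largest nontrivial eigenvalue in absolute value is $\pm\theta k$. For the problem of finding a maximum-weight copy of this graph under nonnegative weights, the relaxation has ratio at least $\frac kn(1+c\,\theta^2\ln(2/\theta))$, where $c>0$ is an absolute constant. Complete multipartite graphs show that the order $\theta^2\ln(2/\theta)$ cannot be improved.

## 1 Introduction

Since the work of Goemans and Williamson [8] on the maximum-cut problem, a semidefinite programming relaxation has usually been judged by how well its solutions can be rounded. Frieze and Jerrum [7] carried this out for maximum $p$-cut, where they beat the ratio $1-1/p$ of a random partition by about $2\ln p/p^2$. Håstad [10] later showed that a random assignment can be beaten for every problem with constraints on pairs of variables over a fixed domain.

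De Klerk, de Oliveira Filho, and Pasechnik [15] found a uniform way to write down relaxations for problems whose solutions are permutations. A *homogeneous coherent configuration* is a set $\{A_0,\dots,A_d\}$ of nonzero $n\times n$ 0–1 matrices with the following properties:

1. $A_0=I$, and the matrices sum to the all-ones matrix $J$;
2. for each $i$ there is an $i^*$ with $A_{i^*}=A_i^{\mathsf T}$;
3. the real span $\mathcal A$ of the matrices is closed under multiplication.

Association schemes are the commutative examples. Write $m_i=\langle J,A_i\rangle$. The central result of [15] (Theorem 7 and (1.12) there) is that the convex hull of the tuples $(P^{\mathsf T}A_0P,\dots,P^{\mathsf T}A_dP)$, with $P$ a permutation matrix, lies in the set $\mathcal R$ defined by
$$
\begin{gathered}
X_0=I,\qquad \sum_i X_i=J,\qquad \sum_i m_i^{-1}A_i\otimes X_i\succeq0,\\
\langle J,X_i\rangle=m_i,\qquad X_{i^*}=X_i^{\mathsf T},\qquad X_i\ge0 .
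\end{gathered}\tag{1}
$$
That paper ends by asking for a general rounding technique that can be analysed. We give such a technique, and with it a quantitative converse to this inclusion.

A *basic graph* of the configuration is a matrix $H=A_i$, where $i=i^*\ne0$, or $H=A_i+A_{i^*}$, where $i\neq i^*$. For $X\in\mathcal R$ we write $X_H$ for $X_i$ or $X_i+X_{i^*}$ accordingly. The *ratio* of the relaxation is
$$
\alpha(H)=\inf_W\ \frac{\max_P\,\langle W,P^{\mathsf T}HP\rangle}{\max_{X\in\mathcal R}\,\langle W,X_H\rangle},
$$
where $W$ runs over the nonzero symmetric nonnegative matrices with zero diagonal. Let $H$ have degree $k$, and let $\theta k$ be the largest absolute value of an eigenvalue of $H$ on the orthogonal complement of the all-ones vector. We prove that
$$
\alpha(H)\ \ge\ \frac kn\Bigl(1+c\,\theta^2\ln\frac2\theta\Bigr)\tag{2}
$$
for an absolute constant $c>0$, and a better bound when the eigenvalue has large multiplicity. The relative gain depends neither on $n$ nor on the number of classes. We also prove, with no complexity assumption, that its order as a function of $\theta$ is best possible.

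Two general guarantees should be compared with (2). A random permutation gives $k/(n-1)$, and (2) is better as soon as $c\,\theta^2\ln(2/\theta)>1/(n-1)$. Makarychev, Manokaran, and Sviridenko [16] obtain $\Omega(n^{-1/2})$ for every maximum quadratic assignment problem with nonnegative data, so (2) is of interest when $k$ exceeds $\sqrt n$. The methods of Håstad [10] and of Raghavendra and Tan [19] are designed for a fixed domain, whereas here the domain has $n$ elements and each must be used exactly once. The closest earlier result is that of Andersson [2], who obtained the ratio $1-1/p+\Theta(p^{-3})$ for maximum $p$-section; in this special case (2) gives $1-1/p+\Omega(\ln p/p^2)$. We consider only maximization: for the travelling salesman problem, Gutekunst and Williamson [9] showed that the gap of (1) is unbounded.

Some of our ingredients are familiar. Perturbing the uniform distribution by means of a Gaussian vector goes back to [2, 10], and gaining a logarithm from Gaussian tails to [7, 5, 14]. The difficulty here is to turn the resulting preferences into a permutation without losing the gain. We do this with weights that decide which vertices absorb the imbalance, and with a rounding in small random groups whose effect on pairs can be computed.

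## 2 Preliminaries and notation

We write $e$ for the all-ones vector, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for its norm, and $\operatorname{avg}$ for a uniform average. Inequalities written with $\ge$ are entrywise. Rows of the $X_i$ are indexed by *vertices* $u,v,w$, and rows of the $A_i$ by *labels* $a,b$. A permutation is a bijection $\pi$ from vertices to labels, and $(P^{\mathsf T}HP)(u,v)=H(\pi(u),\pi(v))$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Every matrix in $\mathcal A$ has a constant diagonal. Applied to $A_iA_i^{\mathsf T}$, this shows that every matrix in $\mathcal A$ has constant row sums.

We use four standard facts; see [4], and [11] for the second.

**(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\delta$ with probability at most $2\exp(-\delta^2/2\ell^2)$.

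**(F2)** The average of $K$ variables with values in $[0,L]$, independent or sampled without replacement, deviates from its mean by more than $\delta$ with probability at most $2\exp(-2K\delta^2/L^2)$.

**(F3)** Centred Gaussian distributions with covariances $\Sigma,\Sigma'\succeq I/2$ are at total variation distance at most $\|\Sigma-\Sigma'\|_F$. This follows from Pinsker's inequality, since the two relative entropies add up to
$$
\tfrac12\operatorname{trace}\bigl(\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\bigr)\le2\|\Sigma-\Sigma'\|_F^2 .
$$

**(F4)** (Symmetrization and contraction.) Let $x,x_1,\dots,x_m$ be independent and identically distributed, let $\epsilon_1,\dots,\epsilon_m$ be independent random signs, and let $\phi$ be 1-Lipschitz. For $f$ ranging over any class of real functions,
$$
\mathbb E\sup_f\bigl(\operatorname{avg}_u\phi(f(x_u))-\mathbb E\,\phi(f(x))\bigr)\le2\,\mathbb E\sup_f\operatorname{avg}_u\epsilon_uf(x_u).
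$$

## 3 Eigenvalues of basic graphs

Let $H$ be a basic graph of degree $k$. Choose an eigenvalue $sk$ of $H$ on $e^\perp$ of largest absolute value, and let $r$ be its multiplicity on $e^\perp$. Since $H$ has trace zero, $\theta=|s|$ lies in $(0,1]$.

Let $E$ be the orthogonal projection onto this $r$-dimensional eigenspace, and put $M=(n/r)E$. The matrix $E$ is a polynomial in $H$, minus $J/n$ if $s=1$. Hence $M=\sum_i\omega_iA_i$ for some numbers with $\omega_{i^*}=\omega_i$. Given $X\in\mathcal R$, put
$$
Y=\sum_i\omega_iX_i .
$$
Our rounding uses $X$ only through $Y$.

**Theorem 1.** *The following holds:*

1. *$M$ and $Y$ are positive semidefinite, have unit diagonal and zero row sums, and have largest eigenvalue at most $n/r$. In either matrix, the squared entries of each row have average at most $1/r$.*
2. *$M(a,b)=s$ whenever $H(a,b)=1$.*
3. *$|Y(u,v)-sX_H(u,v)|\le1-X_H(u,v)$ for all $u,v$.*
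4. *$r\theta\ge1$.*

*Proof.* Suppose $B=\sum_i\beta_iA_i\succeq0$. The inner product of the linear matrix inequality in (1) with $B\otimes zz^{\mathsf T}$ shows that $\sum_i\beta_iX_i\succeq0$; this is Theorem 10 of [15]. So the inequalities $0\preceq M\preceq(n/r)(I-J/n)$ hold for $Y$ as well. They give the row sums and the eigenvalue bound. We have $\omega_0=1$, and $X_i$ has zero diagonal for $i\ne0$, so both matrices have unit diagonal. The last claim of item 1 is read off the diagonals of $M^2\preceq(n/r)M$ and $Y^2\preceq(n/r)Y$.

The matrix $M$ is constant on the edges of $H$, with value $\langle H,M\rangle/(nk)=s$. This is item 2. Item 3 follows, because $|\omega_i|\le1$ and the numbers $X_i(u,v)$ form a probability distribution.

For item 4, the entrywise square $M\circ M$ is positive semidefinite, with trace $n$ and row sums $n/r$. Thus $M\circ M-J/r$ is positive semidefinite, annihilates $e$, and has trace $n(1-1/r)$. Its inner product with $H$ gives
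$$
nk(\theta^2-1/r)\ge-\theta kn(1-1/r),
$$
that is, $\theta(1+\theta)\ge(1+\theta)/r$. $\square$

## 4 Rounding the semidefinite programming relaxation

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $H$ be a basic graph of a homogeneous coherent configuration on $n$ points, with $k$, $\theta$, and $r$ as in Section 3. For every $X\in\mathcal R$ there is a random permutation matrix $P$ such that*
$$
\mathbb E\,P^{\mathsf T}HP\ \ge\ \frac kn\Bigl(1+c\min\{\theta,\ \theta^2\ln(2r)\}\Bigr)X_H .
$$

Put $R=\min\{2r,\exp(1/\theta)\}$. The minimum in the theorem equals $\theta^2\ln R$, and item 4 of Theorem 1 gives
$$
2/\theta\le R\le2r\le2n.\tag{3}
$$
So Theorem 2 implies (2). The proof is algorithmic: it needs only a Gaussian sample and Birkhoff decompositions of doubly stochastic matrices.

We fix a large absolute constant $R_0$, and then an absolute constant $n_0$ that is large in terms of $R_0$. If $n<n_0$, a uniformly random permutation satisfies the theorem with $c=1/n_0$. From now on, $n\ge n_0$.

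### 4.1 Gaussian thresholds

Let
$$
L=7R^{1/100},\qquad K=\lceil R^{1/20}\rceil,\qquad\tau=1/1000,\qquad\Lambda=\tau L.
$$
For a standard Gaussian variable $g$, define $t$ by $\Pr(g>t)=1/L$. As $L\ge7$, we have $t\ge1$. Let $F(g)=L$ if $g>t$, and $F(g)=0$ otherwise.

For standard Gaussians $g,g'$ with correlation $z$, the Hermite expansion of $F$ gives
$$
\Psi(z)=\mathbb E\,F(g)F(g')=1+\sum_{j\ge1}b_jz^j,
$$
where $b_j\ge0$, $\sum_jb_j\le L$, and $b_1=\mathbb E[g\mid g>t]^2$.

The function $\Psi$ is convex. Indeed, by Plackett's identity [17], $\Psi'(z)$ is a positive multiple of $(1-z^2)^{-1/2}\exp(-t^2/(1+z))$. The logarithmic derivative of this expression is
$$
\frac{t^2(1-z)+z(1+z)}{(1+z)^2(1-z)},
$$
which is positive on $(-1,1)$ because $t\ge1$.

We have $t^2\le b_1\le2\ln L$, the upper bound by Jensen's inequality for $\exp(\sqrt{b_1}\,g)$ conditioned on $g>t$. Integrating the Gaussian density over $[t,t+1]$ shows that $\ln L\le3t^2$. Hence $\gamma=\tau b_1$ satisfies
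$$
\max\Bigl\{\tau,\ \frac{\ln R}{3\cdot10^5}\Bigr\}\le\gamma\le\frac{\ln R}{100}.\tag{4}
$$
From the definition of $R$ we then get
$$
\gamma\theta\le\frac1{100},\qquad\Lambda\le\frac{\sqrt r}{100},\qquad\frac{\gamma\Lambda}r\le\frac1{100}.\tag{5}
$$

Write $\psi(z)=\Psi(\tau z)-1$. By convexity, and since $\tau^2L\le\gamma\Lambda$,
$$
0\le\psi(z)-\gamma z\le\gamma\Lambda z^2\qquad\text{for }|z|\le1 .
$$
The gain on a pair of vertices with $Y(u,v)=y$ will be governed by
$$
\Gamma(y)=\psi(sy)-\operatorname{avg}_{a\ne b}\psi\bigl(yM(a,b)\bigr).
$$
The off-diagonal entries of $M$ have mean $-1/(n-1)$ and mean square at most $1/r$. Therefore
$$
\Gamma(y)=\gamma\Bigl(s+\frac1{n-1}\Bigr)y-G(y),\qquad-\gamma\Lambda\theta^2y^2\le G(y)\le\frac{\gamma\Lambda y^2}{r}.\tag{6}
$$
We abbreviate $\Gamma_{uv}=\Gamma(Y(u,v))$. Since $1/(n-1)\le1/r\le\theta$, we have $|\Gamma_{uv}|\le\gamma\theta(2+\Lambda)\le\gamma\theta L$.

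Now let $x=X_H(u,v)$ and $y=Y(u,v)$. Item 3 of Theorem 1 gives $sy\ge\theta^2x-\theta(1-x)$ and $|y|\le\theta x+1-x$, and so $y^2\le\theta^2x+1-x$. Substituting into (6) and using (5), we find
$$
\Gamma_{uv}\ge0.99\,\gamma\theta^2-\frac{1-x}{25}-\frac1{100(n-1)}.\tag{7}
$$

### 4.2 Weights that absorb the imbalance

Because $F$ is not linear, some labels will be in greater demand than others. Spreading the correction evenly over the vertices could cost as much as $\gamma\Lambda\theta^2$, which for large $R$ exceeds the gain in (7). We spread it according to weights instead. Put
$$
\kappa_u=-\operatorname{avg}_w\Gamma_{uw},\qquad V=\operatorname{avg}_u\kappa_u,\qquad\eta=\gamma\theta^2/4,\qquad h_u=\frac{\kappa_u+\eta}{V+\eta}.
$$

**Theorem 3.** *The weights $h_u$ lie in $[0,L]$ and have average 1. For all $u,v$,*
$$
h_u\kappa_v+h_v\kappa_u-h_uh_vV\ge-\eta .
$$

*Proof.* As $Ye=0$, the linear term of (6) does not contribute to $\kappa_u$. Using $\operatorname{avg}_wY(u,w)^2\le1/r$ and $1/r\le\theta$, we get
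$$
-4\eta\Lambda/r\le\kappa_u\le4\eta\Lambda,
$$
and the same bounds hold for $V$. By (5), both $\kappa_u+\eta$ and $V+\eta$ are at least $\eta/2$. So $0\le h_u\le2(4\Lambda+1)\le L$, and clearly the average is 1.

Let $\zeta=V+2\eta$, so that $\eta\le\zeta\le(4\Lambda+2)\eta$. Substituting $\kappa_u=h_u(V+\eta)-\eta$ gives
$$
h_u\kappa_v+h_v\kappa_u-h_uh_vV=\frac{(\zeta h_u-\eta)(\zeta h_v-\eta)-\eta^2}{\zeta}.
$$
Both factors in the numerator are nonnegative, since by (5)
$$
(V+\eta)(\zeta h_u-\eta)=\kappa_u\zeta+\eta^2\ge\eta^2\Bigl(1-\frac{4\Lambda(4\Lambda+2)}r\Bigr)\ge0 .
$$
The expression is therefore at least $-\eta^2/\zeta\ge-\eta$. $\square$

### 4.3 The random permutation

Let $\varepsilon=1/10$ if $R\ge R_0$, and $\varepsilon=1/(2L^2)$ otherwise. In both cases $\varepsilon$ is bounded below by a positive absolute constant. Write $n$ as a sum of integers $K_i$ with $K\le K_i<2K$. The permutation is drawn in four steps.

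1. Draw a centred Gaussian array $z(u,a)$ with covariance $Y\otimes M$, and independent standard Gaussians $\xi(u,a)$. Put
$$
f_{ua}=F\bigl(\sqrt\tau\,z(u,a)+\sqrt{1-\tau}\,\xi(u,a)\bigr).
$$

2. Cut a uniformly random ordering of the vertices into consecutive groups $U_i$ of sizes $K_i$. Independently, do the same with the labels to get groups $B_i$.

3. For each $i$, let $f_{u\cdot}$, $f_{\cdot a}$, and $f_{\cdot\cdot}$ be the row, column, and overall averages of $f$ on $U_i\times B_i$, and let $\bar h$ be the average of $h$ on $U_i$. For $u\in U_i$ and $a\in B_i$ put
$$
D_{ua}=\bar h\,(f_{ua}-f_{u\cdot})-h_u(f_{\cdot a}-f_{\cdot\cdot}).
$$
This matrix has zero row and column sums. Say that group $i$ *fails* if $1+\varepsilon D_{ua}<0$ for one of its entries. Let $\tilde D=0$ on failed groups, and $\tilde D=D$ on the others.

4. The matrix $(1+\varepsilon\tilde D_{ua})/K_i$ is doubly stochastic. Independently for each $i$, draw a bijection $U_i\to B_i$ with these marginals, using a Birkhoff decomposition that depends only on the matrix, with rows and columns ordered as in step 2. Let $\pi$ be the union of these bijections.

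Note that $\mathbb Ef_{ua}=1$, and that distinct entries $f_{ua}$ and $f_{vb}$ have covariance $\psi(Y(u,v)M(a,b))$. Also $|D_{ua}|\le2L^2$, so no group fails if $R<R_0$.

Fix vertices $u\ne v$, and write
$$
x=X_H(u,v),\qquad\bar\rho=k/(n-1),\qquad\beta=\varepsilon^2\gamma\theta^2 .
$$
Let $\mathcal E$ be the event that $H(\pi(u),\pi(v))=1$.

### 4.4 Vertices in different groups

**Theorem 4.** *For $i\ne j$,*
$$
\Pr(\mathcal E\mid u\in U_i,\ v\in U_j)\ge\bar\rho\Bigl(1+\frac\beta{30}-\frac{1-x}{25}-\frac1{4n}\Bigr).
$$

*Proof.* We condition on $u\in U_i$ and $v\in U_j$ throughout. Let $a$ and $b$ be uniformly random members of $B_i$ and $B_j$. Then $(a,b)$ is a uniformly random pair of distinct labels, and the probability in question equals
$$
\mathbb E\,H(a,b)(1+\varepsilon\tilde D_{ua})(1+\varepsilon\tilde D_{vb}).\tag{8}
$$

We first show that replacing $\tilde D$ by $D$ changes (8) by at most $\bar\rho\beta/1000$. We may assume $R\ge R_0$, and we condition also on $a$ and $b$. If $\bar h$ and all row and column averages of $f$ in a group are within $1/L$ of 1, then $D\ge-6$ on that group, and the group does not fail.

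Consider the column of a label $a'$. The conditional mean $\mathbb E[f_{wa'}\mid z]$ is an $L$-Lipschitz function of $z(w,a')$, and the vector $(z(w,a'))_w$ has covariance $Y\preceq(n/r)I$. So the average of these conditional means over all $w$ is an $(L/\sqrt r)$-Lipschitz function of a standard Gaussian vector, with mean 1. Taking $\delta=1/(4L)$, apply (F1) to this function, (F2) to the noise $\xi$, and (F2) to the random choice of the vertex group. The prescribed places of $u$ and $v$ shift the mean by $O(L/K)$, which is less than $\delta$ for large $R_0$.

Since $n\ge r\ge K$, the column average is within $1/L$ of 1 except with probability $O(\exp(-\Omega(K/L^4)))$. Rows are treated in the same way, with $M$ in place of $Y$, and $\bar h$ needs only the last step. Now $K/L^4=\Omega(R^{1/100})$. By a union bound over the $O(K)$ rows and columns of the two groups, the change in (8) is at most
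$$
\bar\rho\cdot O(L^4K)\exp(-\Omega(R^{1/100}))=\bar\rho\cdot O(R^{-3}).
$$
By (3) and (4) we have $\beta=\Omega(R^{-2})$, so this is at most $\bar\rho\beta/1000$ for large $R_0$.

Given the groups, $D$ has mean zero. After the replacement, (8) thus becomes $\bar\rho+\varepsilon^2\,\mathbb E\,H(a,b)D_{ua}D_{vb}$. To compute this we write
$$
D_{ua}=K_i^{-2}\sum_{w\in U_i}\sum_{a'\in B_i}\bigl(h_w(f_{ua}-f_{ua'})-h_u(f_{wa}-f_{wa'})\bigr),\tag{9}
$$
where the terms with $w=u$ or $a'=a$ vanish.

We claim that, for vertices $w\neq w'$ and uniformly random distinct labels $a,a',b,b'$,
$$
\mathbb E\,H(a,b)(f_{wa}-f_{wa'})(f_{w'b}-f_{w'b'})=\bar\rho\,\frac{n-1}{n-3}\,\Gamma_{ww'}.\tag{10}
$$
Let $C$ be the matrix with zero diagonal whose off-diagonal entries are the numbers $\psi(Y(w,w')M(a,b))$ minus their average. It is symmetric, lies in $\mathcal A$, and has total sum zero, so its rows sum to zero. On the edges of $H$ it equals $\Gamma_{ww'}$. The left side of (10) is
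$$
\mathbb E\,H(a,b)\bigl(C(a,b)-C(a',b)-C(a,b')+C(a',b')\bigr).
$$
Given $(a,b)$, each of $C(a',b)$ and $C(a,b')$ has mean $-C(a,b)/(n-2)$, and $C(a',b')$ has mean $2C(a,b)/((n-2)(n-3))$. Adding the four terms gives (10).

Expand both $D_{ua}$ and $D_{vb}$ by (9) and apply (10). We get
$$
\mathbb E\,H(a,b)D_{ua}D_{vb}=\bar\rho\,\nu\;\mathbb E\bigl(h_wh_{w'}\Gamma_{uv}-h_wh_v\Gamma_{uw'}-h_uh_{w'}\Gamma_{wv}+h_uh_v\Gamma_{ww'}\bigr),
$$
where $w,w'$ are uniformly random distinct vertices outside $\{u,v\}$, and
$$
\nu=\Bigl(1-\frac1{K_i}\Bigr)^2\Bigl(1-\frac1{K_j}\Bigr)^2\,\frac{n-1}{n-3}\in\Bigl[\frac1{16},1\Bigr].
$$

If $w$ and $w'$ were independent and uniform on all vertices, the last expectation would be
$$
\Gamma_{uv}+h_v\kappa_u+h_u\kappa_v-h_uh_vV,
$$
which is at least $\Gamma_{uv}-\gamma\theta^2/4$ by Theorem 3. The two distributions of $(w,w')$ are at total variation distance $O(1/n)$. So the error made in exchanging them is
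$$
O(\gamma\theta L^3/n)\le\gamma\theta^2/8+O(\gamma L^6/n^2)\le\gamma\theta^2/8+O(n^{-3/2}),
$$
where we used (3) and (4). Together with (7), this shows that (8) is at least $\bar\rho$ times
$$
1+\frac\beta{16}\Bigl(0.99-\frac38\Bigr)-\frac\beta{1000}-\frac{1-x}{25}-\frac1{100(n-1)}-O(n^{-3/2}).
$$
The theorem follows, since $n\ge n_0$. $\square$

### 4.5 Vertices in the same group

Let $\mathcal S$ be the event that $u$ and $v$ lie in the same group. Its probability is at most $2K/n\le1/10$. It cannot simply be discarded, because $\theta^2$ may be of order $1/n$ or smaller.

**Theorem 5.** *We have*
$$
\Pr(\mathcal E\cap\mathcal S)\ge\bar\rho\Bigl(\Pr(\mathcal S)-\frac\beta{100}-\frac1{4n}\Bigr).
$$

*Proof.* There is nothing to prove if $2K/n\le\beta/100$. This covers the case $R<R_0$, in which $K$ and $1/\beta$ are bounded in terms of $R_0$. In the remaining case $R\ge R_0$ and $n\theta^2=O(K)$. From
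$$
nk=\operatorname{trace}H^2\le k^2+(n-1)k^2\theta^2
$$
we then get $1/\bar\rho=O(K)$.

Condition on a group $U_i$ that contains $u$ and $v$, and let $b_1,\dots,b_{K_i}$ be the ordered list $B_i$. Steps 3 and 4 assign positions in this list to the vertices of $U_i$. The assignment depends on the labels only through the Gaussian array to which $F$ is applied on $U_i\times B_i$. Let $\Sigma$ be the covariance of this array, and obtain $\Sigma'$ by setting the entries between different columns to zero. Both matrices are $\succeq(1-\tau)I$.

Since $M$ has unit diagonal, $\Sigma'$ does not depend on the list. If the array had covariance $\Sigma'$, the positions given to $u$ and $v$ would be independent of the list, and $\mathcal E$ would have probability exactly $\bar\rho$. By (F3), the true probability differs from this by at most
$$
\mathbb E\,\|\Sigma-\Sigma'\|_F\le\bigl(K_i^4\operatorname{avg}_{a\ne b}M(a,b)^2\bigr)^{1/2}\le4K^2/\sqrt r .
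$$
Hence
$$
\Pr(\mathcal S)-\frac{\Pr(\mathcal E\cap\mathcal S)}{\bar\rho}\le\frac{2K}n\cdot O(K)\cdot\frac{4K^2}{\sqrt r}=\frac{O(R^{-3/10})}{n},
$$
which is at most $1/(4n)$ for large $R_0$. $\square$

*Proof of Theorem 2.* Theorems 4 and 5, with $\Pr(\mathcal S)\le1/10$, give
$$
\Pr(\mathcal E)\ge\bar\rho\Bigl(1+\frac\beta{50}-\frac1{2n}-\frac{1-x}{25}\Bigr)\ge\bar\rho\Bigl(1+\frac\beta{50}-\frac1{2n}\Bigr)x\ge\frac kn\Bigl(1+\frac\beta{50}\Bigr)x .
$$
By (4), $\beta=\Omega(\theta^2\ln R)$. This proves the inequality off the diagonal, and on the diagonal both sides vanish. $\square$

## 5 Guarantees for combinatorial problems

### 5.1 Distance-regular and edge-transitive graphs

A distance-regular graph is a basic graph of its own association scheme. A graph that is both vertex-transitive and edge-transitive is a basic graph of the configuration formed by the orbits of its automorphism group on pairs. So Theorem 2 applies to the relaxations that Sections 1.5 and 1.6.2 of [15] give for finding a maximum-weight copy of such a graph. By Theorem 11 of [15], the same ratio holds on these instances for the quadratic assignment relaxation of Povh and Rendl [18].

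The bound can also be expressed through the rank. Let a basic graph $H$ have rank $q$ and density $\rho=k/n$. Computing $\operatorname{trace}H^2$ gives $\theta^2\ge(1-\rho)/(\rho q)$. Since $\theta^2\ln(2/\theta)$ is increasing on $(0,1]$, we obtain from (2) that
$$
\alpha(H)\ge\rho+\frac c4\,(1-\rho)\frac{\ln q}q\qquad\text{whenever }\rho\ge q^{-1/2}.
$$

The spectral bound can be much stronger than this. The Kneser graph on the $j$-subsets of an $\ell$-set, with $\ell>2j$, has full rank and $\theta=j/(\ell-j)$. For $j=\lfloor\sqrt\ell\rfloor$ its density tends to $\exp(-1)$, and (2) exceeds the density by $\Omega(\ln\ell/\ell)$. As $n=\binom\ell j\ge2^j$, this gain is $\Omega(1/\ln^2n)$.

### 5.2 The maximum $p$-section problem

Let $H$ be the complete $p$-partite graph with parts of size $m\ge2$, in its association scheme with two classes. Here $k/n=1-1/p$ and $\theta=1/(p-1)$, so (2) gives $\alpha(H)\ge1-1/p+\Omega(\ln p/p^2)$, uniformly in $m$. For $p=2$ and $p=3$, much better ratios are known from stronger relaxations [3, 12]. For large $p$, this example shows that (2) has the right order.

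**Theorem 6.** *For every $p\ge3$ there are infinitely many $m$ for which*
$$
\alpha(H)\le1-\frac1p+\frac{2\ln p+14}{p^2}.
$$
*As $p\to\infty$, the right side is $\frac kn\bigl(1+(2+o(1))\,\theta^2\ln(1/\theta)\bigr)$.*

The proof combines known ideas. The term $2\ln p/p^2$ is the one in the hardness result of Khot, Kindler, Mossel, and O'Donnell [13] for maximum $p$-cut. Sampling from a geometric graph follows Feige, Langberg, and Schechtman [6], and the sampling estimate is of the kind studied in [1, 20].

*Proof.* By Section 1.5.3 and the end of the general discussion in Section 1.6 of [15], the set $\mathcal R$ consists of the nonnegative symmetric $X_1,X_2$ with
$$
I+X_1+X_2=J,\qquad(m-1)I-X_2\succeq0,\qquad(p-1)(I+X_2)-X_1\succeq0 .
$$
Let $C$ be the Gram matrix of $pm$ unit vectors that sum to zero and have inner products at least $-1/(p-1)$. Then $X_1=(1-1/p)(J-C)$ and $X_2=J-I-X_1$ are feasible. Indeed, $X_2$ is nonnegative with row sums $m-1$, and the last matrix above is $(p-1)C$.

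*The instance.* Let $\sigma=1/p$, $\sigma'=1/(p-1)$, and
$$
\Phi(y)=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y).
$$
We keep $p$ fixed and let $N\to\infty$. Take $m=\lceil\exp(N(\Phi(\sigma)+\Phi(\sigma'))/2)\rceil$ independent uniform points $x_1,\dots,x_m\in\{\pm1\}^N$. Define
$$
Q(x,y)=\prod_{l=1}^N\bigl(1-\sigma x(l)y(l)\bigr)\quad\text{if }|x\cdot y/N+\sigma|\le N^{-1/3},
$$
and $Q(x,y)=0$ otherwise.

The untruncated product is the density of a pair whose coordinates have correlation $-\sigma$. So the truncation changes it by $o(1)$ in $L^1$. Moreover, $\max Q=\exp(N\Phi(\sigma)+o(N))=o(m)$.

On the vertex set $\{1,\dots,m\}\times\{1,\dots,p\}$, put $W((u,1),(v,1))=Q(x_u,x_v)/m^2$ for $u\ne v$, and let all other weights be zero. The variables $Q(x_u,x_v)$ with $u<v$ are pairwise independent, so $\langle W,J\rangle=1+o(1)$ with probability $1-o(1)$.

*The value of the relaxation.* Call $u$ bad if $x_u\cdot x_v<-\sigma'N$ for some $v$. A pair of positive weight does not itself satisfy this inequality. By Chernoff's bound, the expected weight of the pairs with a bad member is therefore at most $2m\exp(-N\Phi(\sigma'))=o(1)$.

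Let $z_u=x_u/\sqrt N$ if $u$ is not bad, and otherwise let $z_u$ be a new unit vector orthogonal to all the others. Let $y_1,\dots,y_p$ be the unit vectors of a regular simplex centred at the origin. The vectors $z_u\otimes y_l$ satisfy the conditions above. With probability $1-o(1)$ they give
$$
\langle W,X_1\rangle\ge(1-1/p)(1+\sigma)-o(1)=1-p^{-2}-o(1).\tag{11}
$$

*Two sampling estimates.* Let $S(x,y)=Q(x,y)-1+\sigma\,x\cdot y$. Before truncation, the nonzero eigenvalues of this kernel are $(-\sigma)^j$ with $j\ge2$. Hence
$$
|\mathbb E\,\varphi(x)\chi(y)S(x,y)|\le\sigma^2+o(1)
$$
for all functions $\varphi,\chi$ with values in $[-1,1]$. Also $\|S\|_{L^2}=o(\sqrt m)$. We claim that
$$
\mathbb E\max_{\varphi\in[-1,1]^m}\Bigl|m^{-2}\sum_{u\ne v}\varphi_u\varphi_vS(x_u,x_v)\Bigr|\le4\sigma^2+o(1).\tag{12}
$$
Splitting the indices at random into two sets bounds the left side by
$$
4\,\mathbb E\max_{\chi\in[-1,1]^m}\operatorname{avg}_u\bigl|\operatorname{avg}_v\chi_vS(x_u,x'_v)\bigr|,
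$$
where $x'_1,\dots,x'_m$ is an independent sample. By (F4), the average over $u$ can be replaced by an expectation over $x$ at a cost of at most $2\|S\|_{L^2}/\sqrt m$. The resulting maximum equals $\max_\varphi\operatorname{avg}_v|\mathbb E_x\,\varphi(x)S(x,x_v')|$, taken over functions $\varphi$ with values in $[-1,1]$. A second use of (F4) replaces the average over $v$ at the same cost. This proves (12). By Markov's inequality, the maximum in (12) is at most $9\sigma^2$ with probability more than $1/2$.

Next let $T=\sqrt{2\ln p}$. For $\|y\|\le1$ we have
$$
\mathbb E(y\cdot x-T)_+\le\int_T^\infty\exp(-z^2/2)\,dz\le\frac1{pT}.
$$
By (F4), the largest excess of the sample average over this expectation has mean at most $2\sqrt{N/m}=o(1)$. So with probability $1-o(1)$, every set $U$ of $\mu m$ indices satisfies
$$
\Bigl\|\frac1m\sum_{u\in U}x_u\Bigr\|\le\mu T+\frac1{pT}+o(1).\tag{13}
$$

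*The value of a $p$-section.* Fix a sample with all these properties. A $p$-section induces a partition of the vertices $(u,1)$ into sets of sizes $\mu_1m,\dots,\mu_pm$. We sum $Q/m^2=(1-\sigma\,x\cdot y+S)/m^2$ over the ordered pairs inside these sets.

The contribution of $S$ is at least $-9\sigma^2$, as one sees by giving each set an independent random sign in (12). The diagonal terms of the rest contribute $o(1)$. By (13), the weight inside the sets is at least
$$
(1-\sigma T^2)\sum_l\mu_l^2-\frac{3\sigma}p-9\sigma^2-o(1)\ \ge\ \frac1p-\frac{2\ln p+12}{p^2}-o(1).
$$
Thus every $p$-section has value at most $\min\{1,\ 1-1/p+(2\ln p+12)/p^2\}+o(1)$. Dividing by (11) proves the theorem for all large $N$. $\square$

## 6 Conclusion

For basic graphs of homogeneous coherent configurations, the worst-case relative gain of relaxation (1) over the density $k/n$ has order $\theta^2\ln(2/\theta)$: it is never smaller, and for $\theta=1/(p-1)$ it can be this small. We have not determined the leading constant. Our value of $c$ is very small, while Theorem 6 shows only that it cannot exceed 2. Nor do we claim that the bound is tight for each individual scheme.

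The proof uses that the matrix $M$ is constant on the edges of $H$. It remains to find the right parameter for unions of several classes, and for configurations that are not homogeneous, such as the one behind the maximum $(k,l)$-cut problem.
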